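# Solubility Thresholds of NK Landscapes with Adjacent Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed ratio model of Gao and Culberson with adjacent neighborhoods in place of random ones. Each of the $n$ local fitness functions has $z$ zeros among its $W=2^{k+1}$ entries. For every fixed $k\ge1$, we prove that the solubility threshold exists and is an integer, and that this integer is asymptotic to $W/(ek)$ for large $k$. Our main result locates the threshold to within a factor $1+o(1)$ in two ranges where $k$ grows with $n$. Let $\nu=n^{1/W}$. If $\nu=o(k)$ and $\nu$ is at least a fixed positive power of $k$, the threshold is $W/(\omega\nu)$, where $\omega=1.8445\ldots$ is the growth constant of the dyadic tilings of a square. If $\nu=k^{c+o(1)}$ with $c>1$, it is $aW/k$, where $a$ is the delay for which the solution of $y'(s)=-y(s-a)$ with initial values 1 first vanishes at $s=c$.

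## 1. Introduction

An *NK landscape* (Kauffman, 1989) is a sum of $n$ local fitness functions, each depending on one binary variable and $k$ neighbors. The neighbors are either drawn at random or adjacent on a ring. For fixed $k$, adjacent landscapes can be optimized by dynamic programming (Weinberger, 1996; Wright, Thompson, & Zhang, 2000). Their local and global maxima have been analyzed for independent real-valued table entries (Evans & Steinsaltz, 2002; Durrett & Limic, 2003; Chen & Tang, 2025).

Gao and Culberson (2002) considered tables with entries 0 and 1, and asked when all the local functions can equal 1 at once. With independent entries, the problem becomes insoluble for a trivial reason: an all-zero table appears once the density of zeros passes $n^{-1/W}$, where $W=2^{k+1}$. They introduced the *fixed ratio model*, with $z$ zeros in each table, to remove this flaw, and conjectured that it has a threshold in $z$. For random neighborhoods and $k=2$, they proved insolubility above $z\approx2.837$. Choi, Jung, and Kim (2008) proved solubility with positive probability below that value. We know of no corresponding result for adjacent neighborhoods.

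In this paper, we ask whether fixing the ratio still removes the flaw when the neighborhoods are adjacent, and where the threshold then lies. Adjacent tables share most of their variables, so several of them can together imitate an all-zero table. How much this matters depends on $\nu=n^{1/W}$. As $k\to\infty$, we find the following.

- If $\nu\ge k^\gamma$ for a fixed $\gamma>0$ and $\nu=o(k)$, the flaw survives. The threshold density is asymptotic to $1/(\omega\nu)$, where $\omega=1.8445\ldots$ comes from counting the imitations.
- If $\nu=k^{c+o(1)}$ with $c>1$, the threshold density is asymptotic to $a/k$. The constant $a$ is determined by a delay equation, and decreases from 1 to $1/e$ as $c$ increases.

Several ingredients come from earlier work. Our basic solubility criterion is the local lemma on a line, whose critical value $k^k/(k+1)^{k+1}$ is classical (Shearer, 1985; Scott & Sokal, 2005; Pegden, 2012). He, Li, Liu, Wang, and Xia (2017) study when the local lemma is tight for variables with unrestricted ranges. To approach it with single bits we use marker words, an idea found in synchronization codes (Gilbert, 1960) and in bisections of de Bruijn graphs (Feldmann, Monien, Mysliwietz, & Tschöke, 1997). Dyadic tilings were counted by Lagarias, Spencer, and Vinson (2002). Tilings by randomly available rectangles were studied by Angel, Holroyd, Kozma, Wästlund, and Winkler (2014). The main new step is a count of the minimal insoluble configurations that is precise enough to identify $\omega$.

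Section 2 defines the model and translates it into a question about cuts in a layered graph. Section 3 treats fixed $k$. Section 4 proves the main theorem, and Section 5 discusses its implications and the ranges that remain open.

## 2. Adjacent NK Landscapes and their Obstructions

Throughout, $k\ge1$, $K=k+1$ and $W=2^K$. An adjacent NK landscape is a function
$$f(x)=\sum_{t=1}^n f_t(x_{t-k},\dots,x_t),\qquad x\in\{0,1\}^n,$$
with indices taken modulo $n$ and with $f_t:\{0,1\}^K\to\{0,1\}$. It is *soluble* if $f(x)=n$ for some $x$.

**Definition 2.1.** *The Adjacent Fixed Ratio Model $A(n,k,z)$:* For an integer $z$, the zero sets of $f_1,\dots,f_n$ are independent uniformly random $z$-element subsets of $\{0,1\}^K$. For $z=\lfloor z\rfloor+\alpha$ with $0<\alpha<1$, a random set of $\lfloor(1-\alpha)n\rfloor$ tables receive $\lfloor z\rfloor$ zeros each, and the others receive $\lceil z\rceil$. We write $p=z/W$.

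Adding zeros one at a time shows that the probability of solubility is nonincreasing in $z$.

**Definition 2.2.** *The trellis on $T$ layers is a directed graph with a copy of $\{0,1\}^k$ as its vertices at each level $0,\dots,T$. For each word $w\in\{0,1\}^K$, layer $t$ has an edge from the first $k$ bits of $w$ at level $t-1$ to the last $k$ bits of $w$ at level $t$.*

Directed paths from level 0 to level $T$ correspond to strings $x_{1-k}\cdots x_T$. Such a string uses the edge $x_{t-k}\cdots x_t$ in layer $t$ and the vertex $x_{t-k+1}\cdots x_t$ at level $t$. We regard the zeros of $f_t$ as edges in layer $t$.

**Definition 2.3.** *A set $F$ of edges of a trellis is an obstruction if every string uses an edge of $F$. The mass of $F$ in a set of layers is the number of its edges there, divided by $W$.*

An instance is insoluble if the zeros of some consecutive tables contain an obstruction. Table 1 gives an example.

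| Layer | Zeros | Vertices still reachable |
|---|---|---|
| 1 | 011, 111 | 00, 01, 10 |
| 2 | 010, 011 | 00, 01 |
| 3 | 001, 011 | 00, 10 |
| 4 | 001, 101 | 00 |
| 5 | 000, 001 | none |

Table 1: An obstruction for $k=2$ with two edges in each layer.

Let $z$ be an integer, and let $F$ be a given set with at most $z$ edges in each layer. Since $z(z-1)\cdots(z-m+1)\ge(z/e)^m$ for $m\le z$, we have
$$(p/e)^{|F|}\le Pr\{\text{all edges of }F\text{ are zeros}\}\le p^{|F|}.\tag{2.1}$$

The next lemma passes from a line of tables to the ring.

**Lemma 2.1.** *Let $z\le2^k$ be an integer such that no obstruction has at most $z$ edges in each layer. Then $A(n,k,z)$ is insoluble with probability at most $(1-\pi)^{\lfloor n/K\rfloor}$, where $\pi=\big(\binom{2^k}{z}/\binom Wz\big)^K$.*

*Proof:* With probability $\pi$, all zeros of the $K$ tables containing $x_i$ have $x_i=1$. In that case $x_i=0$ satisfies these tables. The other tables form a line on the other variables, and can be satisfied by hypothesis. The events for $i=K,2K,\dots,\lfloor n/K\rfloor K$ are independent. □

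## 3. Analysis of the Model with Fixed $k$

We begin with the local lemma on a line, and include its short proof.

**Lemma 3.1.** *Let $F$ have mass $p_t$ in layer $t$. Suppose there are numbers $m_t\in[0,1)$, with $m_t=0$ for $t\le0$, such that*
$$p_t\le m_t\prod_{i=1}^k(1-m_{t-i})\qquad(1\le t\le T).$$
*Then $F$ is not an obstruction.*

*Proof:* Let $\mu_t$ be the fraction of strings that avoid $F$ in the layers up to $t$, with $\mu_t=1$ for $t\le0$. We show by induction that $\mu_t\ge(1-m_t)\mu_{t-1}$. The edge of a random string in layer $t$ is independent of its edges in the layers up to $t-K$. Hence
$$\mu_{t-1}-\mu_t\le p_t\,\mu_{t-K}\le\frac{p_t\,\mu_{t-1}}{\prod_{i=1}^k(1-m_{t-i})}\le m_t\,\mu_{t-1}.$$
It follows that $\mu_T>0$. □

A near converse holds if the windows are shortened slightly. Put $r=\lceil8\log_2K\rceil$ and $\kappa=K-r$. For $q\in(0,1)$, define
$$Y_t=1\quad(t\le0),\qquad Y_t=Y_{t-1}-qY_{t-\kappa-1}\quad(t\ge1),\tag{3.1}$$
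and let $T(q)$ be the first $t$ with $Y_t\le0$.

**Lemma 3.2.** *For all large $k$, if $T=T(q)\le K^3$, then some obstruction on $T$ layers has mass at most $q+K^{-3}$ in each layer.*

*Proof:* Put $m_t=1-Y_t/Y_{t-1}$ for $t<T$, and $m_T=1$. By (3.1),
$$m_t\prod_{i=1}^{\kappa}(1-m_{t-i})\le q\qquad(1\le t\le T),\tag{3.2}$$
with equality for $t<T$.

For each $t$ and each word of length $r$, independently declare the word a *marker at $t$* with probability $m_t$. Position $t$ of a string is *marked* if $x_{t-r+1}\cdots x_t$ is a marker at $t$. In layer $t$, let $F$ contain the edges for which $t$ is marked and $t-\kappa,\dots,t-1$ are not. This condition depends only on $x_{t-k}\cdots x_t$. Every string has a first marked position in $[1,T]$, so $F$ is an obstruction.

The expected mass in layer $t$ is the left side of (3.2). This mass depends on at most $K2^r$ independent choices, and each choice changes it by at most $2^{-r}$. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by $K^{-3}$ with probability at most $\exp(-2\cdot2^rK^{-7})\le e^{-2K}$. A union bound over the layers finishes the proof. □

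Let $z_c(k)$ be the largest integer $z$ such that no obstruction has at most $z$ edges in each layer. We have $z_c(k)\ge1$, because each vertex has two outgoing edges. We also have $z_c(k)<2^k$, because two consecutive layers can forbid the two values of a shared variable.

**Theorem 3.1.** *For fixed $k\ge1$ and fixed $z$,*
$$\lim_{n\to\infty}Pr\{A(n,k,z)\text{ is soluble}\}=\begin{cases}1,&z\le z_c(k);\\0,&z>z_c(k).\end{cases}$$
*Moreover, $z_c(k)\ge\lfloor Wk^k/K^K\rfloor$, and as $k\to\infty$,*
$$z_c(k)=\frac{W}{ek}\Big(1+O\Big(\frac{\ln k}{k}\Big)\Big).$$

*Proof:* The case $z\le z_c(k)$ follows from Lemma 2.1. For $z>z_c(k)$, fix an obstruction on $T$ layers with at most $z_c(k)+1$ edges in each. Divide the ring into disjoint runs of $T$ tables. By Chebyshev's inequality, with probability tending to 1, a linear number of runs consist entirely of tables with more than $z_c(k)$ zeros. Given the numbers of zeros, these runs contain the obstruction independently, each with probability bounded away from 0. This proves the first statement.

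Lemma 3.1 with $m_t=1/K$ gives the lower bound on $z_c(k)$.

For the upper bound, let $q_0=\max_{0\le m\le1}m(1-m)^\kappa=\kappa^\kappa/(\kappa+1)^{\kappa+1}$ and $q=(1+1/K)q_0$. Equality in (3.2) shows by induction that $m_t$ is nondecreasing. So for $1\le t<T(q)$,
$$m_t\ge\frac{q}{(1-m_{t-\kappa})^\kappa}\ge\Big(1+\frac1K\Big)m_{t-\kappa}.$$
Since $m_1=q$ and $m_t<1$, we get $T(q)=O(K^2\ln K)$. Lemma 3.2 now gives $z_c(k)<(q+K^{-3})W$, which has the stated form. □

For example, Table 1 shows that $z_c(2)=1$.

## 4. Analysis of the Model with Growing $k$

For fixed $k$, every possible obstruction eventually appears. When $k$ grows with $n$, we must find out which obstructions appear first. The answer involves two quantities.

A *dyadic rectangle* is a product of two intervals of the form $[i2^{-j},(i+1)2^{-j})\subseteq[0,1)$. Let $D_h$ be the number of tilings of the unit square by dyadic rectangles of area $2^{-h}$. Lagarias et al. (2002) proved that $D_h=2D_{h-1}^2-D_{h-2}^4$, with $D_0=1$ and $D_1=2$, and that
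$$\omega=\lim_{h\to\infty}D_h^{1/2^h}=1.8445\ldots$$
Placing two tilings side by side gives $D_{h+1}\ge D_h^2$. Hence $D_h\le\omega^{2^h}$ for every $h$.

For $a>0$, let $y_a$ be the continuous function with $y_a(s)=1$ for $s\le0$ and $y_a'(s)=-y_a(s-a)$ for $s>0$. Explicitly,
$$y_a(s)=1+\sum_{i\ge1}\frac{(-1)^i}{i!}\big(s-(i-1)a\big)_+^i.\tag{4.1}$$
Let $M(a)\in[1,\infty]$ be its first zero. The role of $1/e$ in the following lemma is classical (Győri & Ladas, 1991).

**Lemma 4.1.** *The map $M:(0,\infty)\to[1,\infty]$ is continuous. It is infinite for $a\le1/e$, and is a decreasing bijection from $(1/e,1]$ onto $[1,\infty)$.*

*Proof:* If $M=M(a)$ is finite, then $y_a'(M)=-y_a(M-a)<0$, so the zero is simple. Continuity of $M$ follows from the joint continuity of (4.1). Also $M(1)=1$.

Put $\lambda_a(s)=y_a(s-a)/y_a(s)$ on $[0,M)$, and $\lambda_a(s)=0$ for $s<0$. Then
$$\lambda_a(s)=\exp\int_{s-a}^s\lambda_a(u)\,du\qquad(0\le s<M).\tag{4.2}$$
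If $a\le1/e$, this identity rules out a first point where $\lambda_a=e$. So $\lambda_a<e$ and $M=\infty$.

Suppose $a>1/e$ and $M=\infty$. Integrating the delay equation over $[s,s+a/2]$ gives $y_a(s)\ge(a/2)y_a(s-a/2)$, so $\lambda_a$ is bounded. By (4.2), its lower limit $\lambda_0\ge1$ at infinity satisfies $\lambda_0\ge e^{a\lambda_0}\ge ea\lambda_0$. This is a contradiction.

Finally, let $1/e<a<a'\le1$. By (4.1), $\lambda_a=\lambda_{a'}$ on $[0,a]$, and $\lambda_a<\lambda_{a'}$ just after $a$. By (4.2), the strict inequality persists while both functions are defined. Thus $M(a')\le M(a)$. If both were equal to $M$, then both functions would be asymptotic to $1/(M-s)$ as $s\to M$. But their ratio is at least $\exp\int_{s-a'}^{s-a}\lambda_{a'}$, which stays away from 1. □

We write $M^{-1}$ for the inverse of this bijection, and set $M^{-1}(\infty)=1/e$.

**Theorem 4.1.** *Let $k\to\infty$ and $n=n(k)$, and put $\nu=n^{1/W}$. Define $z^*$ in the following two cases.*

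*(1) If $\nu\ge k^\gamma$ for some fixed $\gamma>0$ and $\nu=o(k)$, let*
$$z^*=\frac{W}{\omega\nu}.$$

*(2) If $\ln\nu/\ln k\to c\in(1,\infty]$, let*
$$z^*=M^{-1}(c)\,\frac Wk.$$

*In either case, for every fixed $\varepsilon\in(0,1)$, the probability that $A(n,k,z)$ is soluble tends to 1 if $z\le(1-\varepsilon)z^*$, and tends to 0 if $z\ge(1+\varepsilon)z^*$.*

For instance, (4.1) gives $M^{-1}(c)=c-\sqrt{2(c-1)}$ for $1<c\le4-2\sqrt2$.

By monotonicity, we may assume in the proof that $z$ is an integer asymptotic to $(1\pm\varepsilon)z^*$. We prove insolubility in Sections 4.1 and 4.2, and solubility in Sections 4.3 and 4.4.

### 4.1 The Upper Bound from the Delay Equation

Consider case (2) with $z\sim(1+\varepsilon)z^*$. Choose $a\le1$ with $M^{-1}(c)<a<(1+\varepsilon)M^{-1}(c)$, so that $M(a)<c$. Put $q=a/k$. By Pascal's rule, the solution of (3.1) is
$$Y_t=1+\sum_{i\ge1}(-q)^i\binom{(t-(i-1)\kappa)_+}{i}.$$
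Since $q\kappa\to a$, we have $Y_t-y_a(qt)\to0$ uniformly for bounded $qt$. The first zero of $y_a$ is simple, so $qT(q)\to M(a)$.

Lemma 3.2 therefore gives an obstruction on $O(k)$ layers, with at most $z$ edges in each and total mass at most $M(a)+o(1)$. By (2.1), a given run of tables contains it with probability at least $k^{-(M(a)+o(1))W}$. There are $\Omega(\nu^W/k)$ disjoint runs, and $M(a)<c$. So the obstruction appears with probability tending to 1.

### 4.2 The Upper Bound from Dyadic Tilings

**Definition 4.1.** *Let $0\le h\le k$, and place a word $u$ on the positions $t+h-k,\dots,t$. The edges in layers $t,\dots,t+h$ that agree with $u$ form a box of order $h$.*

The boxes on given layers partition the edges of those layers. A box has $2^h$ edges in each layer. A directed path across it is determined by the $h$ bits to the left of $u$ and the $h$ bits to the right.

Read these two words outward from $u$, as the binary digits of two coordinates. The paths then become the cells of a $2^h\times2^h$ grid on the unit square. An edge in layer $t+i$ fixes $h-i$ bits on the left and $i$ bits on the right. So *the edges of a box are exactly the dyadic rectangles of area $2^{-h}$*, and a path uses an edge when its cell lies in that rectangle. The first vertex of a path depends only on its column, and the last vertex only on its row.

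Consider case (1) with $z\sim(1+\varepsilon)z^*$. Then $p\to0$ and $pk\to\infty$. Choose a power of two $g$ with $gp\to\infty$ and $g=o(k)$. Let $h$ be a large constant, and take $g$ consecutive groups of $h+1$ layers.

These layers have more than $k/2$ positions in common. Pick $\log_2g$ of the common positions, and assign their $g$ possible values to the $g$ groups. In each group, select the boxes of order $h$ that agree with the assigned value. There are $W/2^h$ selected boxes, and every string crosses one of them. Hence the instance is insoluble if each selected box contains a tiling by zeros.

Each layer has only $W/g$ edges in selected boxes. When these edges are revealed one at a time, each is a zero with conditional probability at least $p'=p-1/g\sim p$. The event in question is increasing, so we may bound its probability from below using independent zeros of probability $p'$. For large enough $h$ and $k$, the probability is at least
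$$\Big(D_h\,p'^{\,2^h}(1-p')^{h2^h}\Big)^{W/2^h}\ge\Big(\frac{1+\varepsilon/2}{\nu}\Big)^W=\frac{(1+\varepsilon/2)^W}{n}.$$
The ring provides $\lfloor n/K\rfloor$ independent trials. So it is insoluble with probability tending to 1.

### 4.3 Counting Minimal Obstructions

For a set $R$ of vertices of a trellis, let $F$ be the set of edges leaving $R$ and $B$ the set of edges entering $R$. We call $F\cup B$ the *boundary*. Let $\rho_t$ be the fraction of level $t$ that lies in $R$. Layer $t$ has $W\rho_{t-1}$ edges with tail in $R$ and $W\rho_t$ edges with head in $R$. So if the layers between levels $t_0$ and $t_1$ contain $\sigma$ edges of $F$ and $b$ edges of $B$, then
$$\sigma-b=W(\rho_{t_0}-\rho_{t_1}).\tag{4.3}$$
In particular, $b\le\sigma+W$.

**Definition 4.2.** *The set $R$ is taut if every $e\in F$ lies on a string whose vertices before $e$ are all in $R$, and whose vertices after $e$ are all outside $R$.*

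Tautness is inherited by intervals of layers.

Every inclusion-minimal obstruction $F$ is the set of edges leaving a taut set. Indeed, let $R$ consist of the vertices reachable from level 0 without using $F$. Then $\rho_0=1$, $\rho_T=0$, and every edge leaving $R$ is in $F$. By minimality, each $e\in F$ lies on a string that uses no other edge of $F$. The vertices of this string before $e$ are in $R$. Those after $e$ are not, since otherwise level $T$ would be reachable. We always associate this $R$, and its $B$, with a minimal obstruction.

Minimal cuts are often counted by showing that they are connected. The trellis looks locally like a lamplighter graph, where minimal cuts need not be connected at any bounded range (Timár, 2007). We use two weaker properties instead.

Distances between edges are measured in the undirected line graph, so a ball of radius $r$ has at most $7^r$ edges. Call $e\in F$ *$r$-solid* if at least $2^r/6$ boundary edges lie within distance $7r$ of it.

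**Lemma 4.2.** *Let $R$ be taut and $1\le r\le k/2$. Consider the edges of $F$ outside the first and last $r$ layers.*

*(1) Each has at least $r$ boundary edges within distance $7r$.*

*(2) All but at most $4r|B|$ of them are $r$-solid.*

*Proof:* (1) Let $e$ lie in layer $t$, and let $x$ be its string from Definition 4.2. For $1\le i\le r$, put $\alpha=t-i+1$ and $\beta=t+i-k$. Write $x^\alpha$, $x^\beta$ and $x^{\alpha\beta}$ for $x$ with the indicated bits flipped.

Start at the vertex of $x$ at level $t-i$. Walk forward along $x^\alpha$ to level $t+i$, backward along $x^{\alpha\beta}$ to level $t-i$, and forward along $x^\beta$ to level $t+i$. The pieces join up, because level $t-i$ does not involve position $\alpha$ and level $t+i$ does not involve position $\beta$. The walk ends at the vertex of $x$ at level $t+i$. It starts in $R$ and ends outside $R$, so it contains a boundary edge. This edge is within distance $7r$ of $e$.

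Every edge of the walk differs from the edge of $x$ in the same layer in exactly the positions $\{\alpha\}$, $\{\alpha,\beta\}$ or $\{\beta\}$. Since $2r\le k$, this set determines $i$. The $r$ walks are therefore edge-disjoint.

(2) Take the box of order $2r$ on layers $t-r,\dots,t+r$ that contains $e$. In it, $e$ is a square of side $2^{-r}$. Let $\pi(e)$ be the probability that the path of a random cell of $e$ uses an edge of $B$.

A random string uses each edge with probability $1/W$. So the probability that it uses $e'$ given $e$ equals the probability that it uses $e$ given $e'$. Summing over the edges $e$ in the $2r$ layers around each $e'\in B$ gives $\sum_e\pi(e)\le2r|B|$. It remains to show that $e$ is $r$-solid when $\pi(e)\le1/2$.

Choose a random cell $(\xi,\eta)$ of $e$ and an independent random cell $(\xi',\eta')$ of the whole square. With probability at least $1/2$, the path $(\xi,\eta)$ avoids $B$, and so starts in $R$ and ends outside $R$. The three paths $(\xi,\eta')$, $(\xi',\eta')$ and $(\xi',\eta)$ form a walk between the same two vertices. In that event, one of them uses a boundary edge.

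Each of these three cells is uniform on a region of area at least $2^{-r}$, and each edge has area $2^{-2r}$. So the box contains at least $2^r/6$ boundary edges. All edges of the box are within distance $5r+2\le7r$ of $e$. □

**Lemma 4.3.** *If a box contains no edge of $B$, then its edges in $F$ form tilings of some edge-disjoint sub-boxes. Each of these sub-boxes includes the first or the last layer of the box.*

*Proof:* Let $X$ be the set of columns whose paths start in $R$, and $Y$ the set of rows whose paths end outside $R$. No path enters $R$. So a path uses exactly one edge of $F$ if its cell lies in $X\times Y$, and none otherwise. Thus $F$ tiles $X\times Y$. For the same reason, either $X$ contains all columns or $Y$ contains all rows.

In the first case, split $Y$ into maximal dyadic intervals. Each tile lies in one of the resulting strips. A strip of height $2^{-i}$ is the sub-box obtained by extending $u$ by $i$ bits on the right, and it includes the last layer. The second case is symmetric. □

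We can now show that minimal obstructions are essentially no more numerous than tilings, apart from a small charge for each entering edge.

**Theorem 4.2.** *Fix $\gamma,C,\delta>0$, and let $k$ be large. Consider a trellis on at most $K^4$ layers, and let $\sigma,b\le CW$. Consider the taut sets with $|F|=\sigma$ and $|B|=b$ for which $F$ has mass at most $K^{-\gamma}$ in each layer. They give rise to at most*
$$\omega^\sigma e^{\delta W}K^{\delta b}$$
*different sets $F$.*

*Proof:* Put
$$\ell=\ln K,\qquad d=\lceil2\log_2\ell\rceil,\qquad j=d^2,\qquad h=\lceil3\log_2d\rceil,\qquad H=\lfloor d/4\rfloor.$$
We describe $F$ by a sequence of choices. The *cost* of a choice is the natural logarithm of the number of possibilities. We show that the total cost is at most $\sigma\ln\omega+o(W)+o(b\ell)$, uniformly in $\sigma$ and $b$.

For $0<\theta\le1$, a set of size $U$ has at most $\theta^{-m}(1+\theta)^U$ subsets of size at most $m$. Choosing such a subset therefore costs at most
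$$m\ln(1/\theta)+\theta U.\tag{4.4}$$
Call an edge *marginal* if it lies in the first or last $j$ layers. The number of marginal edges of $F$ is at most $2jK^{-\gamma}W=o(W/\ell)$.

**Step 1: Locating $F$ roughly.** Let $E$ consist of $B$ and the edges of $F$ that are not $d$-solid. By Lemma 4.2(2),
$$|E|\le(4d+1)b+o(W/\ell).$$
By Lemma 4.2(1), a non-marginal $e\in F$ has $j$ boundary edges within distance $7j$. Either all of them are in $E$, or one of them is $d$-solid. So the ball of radius $14j$ about $e$ contains $j$ edges of $E$ or $2^d/6$ boundary edges.

Take a maximal set of non-marginal edges of $F$ at mutual distances greater than $28j$. Their balls of radius $14j$ are disjoint. Adding the marginal edges of $F$, we obtain a set $S\subseteq F$ with
$$|S|\le\frac{|E|}{j}+\frac{6(\sigma+b)}{2^d}+o(W/\ell)=o(b)+o(W/\ell).$$
By (4.4) with $\theta=K^{-5}$, choosing $S$ costs $o(b\ell)+o(W)$.

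The set $V$ of edges within distance $28j$ of $S$ contains $F$, and $|V|\le7^{28j}CW$. By (4.4) with $\theta=7^{-29j}$, choosing at most $m$ edges of $F$ now costs $O(jm)+o(W)$.

**Step 2: Locating the $h$-solid edges more closely.** Let $S'$ be a maximal set of $h$-solid edges at mutual distances greater than $14h$. Their balls of radius $7h$ are disjoint, so $|S'|=O(W/2^h)$. Since $j/2^h\le1/d$, choosing $S'$ costs $o(W)$ by Step 1.

All $h$-solid edges lie within distance $14h$ of $S'$. By (4.4) with $\theta=7^{-15h}$, choosing at most $m$ of them now costs $O(hm)+o(W)$.

**Step 3: Listing the exceptional edges.** Cut the layers into consecutive slabs of $H$ layers. Call the first $h$ and last $h$ layers of a complete slab its *rim*. For at least one of the $H$ possible offsets, the rims contain at most $2h\sigma/H$ edges of $F$. Choose such an offset, at cost $\ln H$. Incomplete slabs contain only marginal edges. Each complete slab splits into boxes of order $H-1$, with fewer than $H2^H$ edges each.

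First list the edges of $F$ that are marginal, or are not $h$-solid, or share one of these boxes with an edge of $B$. There are at most $(4h+H2^H)b+o(W/\ell)$ of them. Since $2^H\le2\sqrt\ell$, Step 1 bounds the cost by
$$O(d^3\sqrt\ell\,b)+o(W)=o(b\ell)+o(W).$$
Then list the $h$-solid edges in the rims. By Step 2, this costs $O(h^2W/H)+o(W)=o(W)$.

**Step 4: Choosing the tilings.** Apply Lemma 4.3 to each box of Step 3 that avoids $B$. Sub-boxes of order less than $h$ lie in the rims, so their tiles have already been listed. Every unlisted edge of $F$ is thus a tile in a sub-box of order at least $h$.

These sub-boxes are edge-disjoint and have at most $\sigma$ tiles in total, so there are at most $\sigma/2^h$ of them. Each is determined by one of its tiles and its range of layers, and there are at most $H^2$ possible ranges in a slab. By Step 1, choosing the sub-boxes costs $O(j\sigma/2^h)+o(W)=o(W)$. Finally, choosing their tilings costs at most $\sigma\ln\omega$, because $D_i\le\omega^{2^i}$.

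These choices determine $F$, and their costs add up to the stated bound. □

### 4.4 The Lower Bounds

We first open the ring and apply Theorem 4.2 to the resulting line.

**Lemma 4.4.** *Fix $\gamma,C,\delta>0$. Let $k\to\infty$ and $n\ge5K$, and let $z$ be an integer with $K^{-2}\le p\le K^{-\gamma}$. With probability tending to 1, either $A(n,k,z)$ is soluble or there is a minimal obstruction $F$ with the following properties.*

*(1) Its mass is at most $2\sqrt p$ in the first and last layers, and at most $p$ in every other layer.*

*(2) If an interval of at most $K^4$ layers contains $\sigma\le CW$ edges of $F$ and $b$ edges of $B$, then*
$$n\,(\omega p)^\sigma e^{\delta W}K^{\delta b}\ge1.\tag{4.5}$$

*Proof:* Fix two vertices $2k+1$ levels apart. The paths between them correspond to the $W$ words on the $K$ intervening positions. Let $Z$ count those paths that use no zero.

Suppose two distinct words have a longest common prefix of length $i$ and a longest common suffix of length $i'$. Then their paths share exactly $i+i'$ edges. In each layer, the events that two distinct edges are not zeros are negatively correlated. Treating separately the pairs of words that differ in at most one bit, we obtain
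$$\frac{E\{Z^2\}}{E\{Z\}^2}\le\Big(\sum_{i\ge0}2^{-i-1}(1-p)^{-i}\Big)^2+\frac{K+1}{W}(1-p)^{-2K}=1+O(p).$$
Hence $Pr\{Z=0\}=O(p)$.

A path without zeros from the vertex $0^k$ at level 0 to the vertex $0^k$ at level $n$ solves the ring. Call a vertex at level $2k+1$ *lost* if it cannot be reached from the former without using a zero. Call a vertex at level $n-2k-1$ *lost* if it cannot reach the latter in this way. By Markov's inequality, with probability $1-O(\sqrt p)$, at most a fraction $\sqrt p$ of each of these two levels is lost.

Consider the trellis between these two levels. If the ring is insoluble, its zeros and its edges at lost vertices together form an obstruction. Any minimal obstruction $F$ contained in this one satisfies (1).

For (2), fix an interval and a pair $(\sigma,b)$ violating (4.5). By (4.3), we may assume $b\le(C+1)W$. Apply Theorem 4.2 with $\gamma/3$, $C+1$ and $\delta/2$. The restriction of $F$ to the interval is one of at most $\omega^\sigma e^{\delta W/2}K^{\delta b}$ sets.

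At least $\sigma-4\sqrt pW$ edges of such a set lie outside the first and last layers of the trellis, and these edges must be zeros. By (2.1), this has probability at most $p^\sigma e^{o(W)}$. So the violation occurs with probability at most $e^{-\delta W/2+o(W)}/n$. There are $O(nK^4W^2)$ choices of the interval and the pair, and a union bound completes the proof. □

For case (2) of Theorem 4.1, we also need to know that an obstruction, however long, has a short interval of large mass.

**Lemma 4.5.** *Let $a>0$ and $0<c_1<M(a)$. There are $L$ and $\zeta>0$, independent of $k$, with the following property. Suppose an obstruction has mass at most $\zeta$ in each layer, and at most $a+\zeta$ in each interval of at most $K$ layers. Then it has mass greater than $c_1$ in some interval of at most $LK$ layers.*

*Proof:* By Lemma 4.1, we can choose $\theta>1$ and $a'>\theta a$ with $\theta c_1<M(a')$. The function $\lambda=\lambda_{a'}$ is continuous on $[0,\theta c_1]$. Let $\Lambda$ be its maximum there, and put
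$$\eta=\frac{\ln\theta}{2\theta\Lambda},\qquad J=\lceil c_1/\eta\rceil,\qquad L=2J.$$

Suppose every interval of at most $LK$ layers has mass at most $c_1$. Divide the layers into blocks of $K$, and the blocks into groups of $J$. Each complete group contains a block of mass at most $\eta$. Cut after one such block in each complete group. Every resulting segment has at most $LK$ layers, and so has mass at most $c_1$.

Let $p_t$ be the mass in layer $t$. Let $s_t$ be $\theta$ times the mass from the beginning of the segment of $t$ through layer $t$. Define
$$m_t=\theta p_t\lambda(s_t).$$

Consider $\sum_{i=1}^km_{t-i}$. The terms from before the segment of $t$ come from a block of mass at most $\eta$. They contribute at most $\theta\Lambda\eta=\frac12\ln\theta$. For small $\zeta$, the other terms form a Riemann sum for $\lambda$, of mesh at most $\theta\zeta$, over a subinterval of $[s_t-a',s_t]\cap[0,\theta c_1]$. By (4.2), they contribute at most $\ln\lambda(s_t)+o(1)$, where the error tends to 0 with $\zeta$, uniformly in $t$ and $k$.

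Also $m_t\le\theta\Lambda\zeta$ for every $t$. So for small $\zeta$,
$$\prod_{i=1}^k(1-m_{t-i})\ge\frac1{\theta\lambda(s_t)}.$$
The hypothesis of Lemma 3.1 holds, which is impossible for an obstruction. □

*Proof of Theorem 4.1:* It remains to prove solubility for $z\sim(1-\varepsilon)z^*$.

**Case (1).** Apply Lemma 4.4 with $C=3$ and $\delta<\min(\varepsilon,\gamma/4)$. We show that, for large $k$, no obstruction has its two properties. Recall that $n=\nu^W$ and $\omega p\sim(1-\varepsilon)/\nu$.

First, every interval of at most $K^4$ layers has mass less than 2. Otherwise, some subinterval has $2W\le\sigma\le3W$, and $b\le4W$ by (4.3). The left side of (4.5) is then at most $(e^\delta K^{4\delta}/\nu)^W<1$.

Call a level *high* if $\rho_t\ge1-1/K$, and *low* if $\rho_t\le1/K$. The first level is high and the last is low. Let $t_1$ be the first low level, and $t_0$ the last high level before it.

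We claim that $t_1-t_0\le K^4$. If not, there are $K^3$ consecutive blocks of $k$ layers strictly between these two levels. One of them, from level $s$ to level $s+k$, has mass at most $2/K^3\le K^{-2}$. A random string has independent vertices at levels $s$ and $s+k$. It uses an edge of $F$ in this block whenever the first vertex is in $R$ and the second is not. Therefore
$$\rho_s(1-\rho_{s+k})\le K^{-2}.$$
So level $s$ is low or level $s+k$ is high, contrary to the choice of $t_0$ and $t_1$.

The interval from $t_0$ to $t_1$ thus has $\sigma<2W$. By (4.3), it also has $\sigma\ge b+(1-2/K)W$. For this interval, the left side of (4.5) is at most
$$\nu^W(\omega p)^{(1-2/K)W}e^{\delta W}(\omega pK^\delta)^b\le(1-\varepsilon)^We^{\delta W+o(W)}<1.$$
This contradiction shows that the instance is soluble with probability tending to 1.

**Case (2) with $c<\infty$.** Put $a=(1-\varepsilon)M^{-1}(c)$, so that $pK\to a$ and $M(a)>c$. Choose $c_1$ with $c<c_1<M(a)$. Apply Lemma 4.4 with $\gamma=1/2$, $C=c_1+1$ and $\delta<(c_1-c)/(c_1+2)$.

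For large $k$, an obstruction with property (1) satisfies the hypotheses of Lemma 4.5. So some interval of at most $LK$ layers has mass greater than $c_1$. Shortening it if necessary, we have $c_1W\le\sigma\le(c_1+1)W$ and $b\le(c_1+2)W$. The left side of (4.5) is then at most
$$K^{(c-c_1+\delta(c_1+2)+o(1))W}<1.$$
This contradicts property (2), so the instance is soluble with probability tending to 1.

**Case (2) with $c=\infty$.** By Theorem 3.1, $z\le z_c(k)$ for large $k$. In Lemma 2.1 we have $\pi\ge3^{-zK}\ge3^{-W}$. Since $\nu\to\infty$, it follows that $\pi\lfloor n/K\rfloor\to\infty$. This completes the proof. □

## 5. Implications and Conclusions

The choice of neighborhoods changes the solubility transition of the fixed ratio model. For $k=2$, the adjacent threshold is 1, whereas landscapes with random neighborhoods remain soluble with positive probability up to about 2.837.

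Our results also show when fixing the ratio helps. With independent entries, an all-zero table appears with probability tending to 1 once $p\ge(1+\varepsilon)/\nu$. In case (1) of Theorem 4.1, the adjacent fixed ratio model becomes insoluble before this density is reached. The $W$ zeros of an all-zero table can be spread over neighboring tables in about $\omega^W$ ways, which lowers the critical density by the factor $\omega$. In case (2), the fixed ratio model remains soluble far beyond $1/\nu$. Gao and Culberson (2002) noted that their two models should not be expected to agree for bounded $k$. With adjacent neighborhoods, they can differ by a power of $k$ even when $k\to\infty$.

There is also a caution for experiments. The threshold for fixed $k$ is close to $W/(ek)$ when $k$ is large. Yet at the doubly exponential sizes $n=k^{cW}$, for every fixed $c>1$, the transition still lies a constant factor above that value.

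Two ranges are not covered by Theorem 4.1. The first is the crossover between its two cases, where $\nu$ lies between order $k$ and $k^{1+o(1)}$. The second is $\nu=k^{o(1)}$. For bounded $\nu$, we expect coverings of the square by overlapping rectangles to contribute as well as tilings. We also do not know whether the relative error $O(\ln k/k)$ in Theorem 3.1 is of the right order.
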